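\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\err}{\operatorname{err}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\title{Hierarchical Lifelong Learning with Hidden Contexts:\\ A Short Proof by Retraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Deng, Fryer, Juba, Panigrahy and Wang: a modular architecture can learn a hierarchy of tasks whose dependencies, circuits and contexts are all hidden. Our learner repeats a single round, in which it retrains every task on top of the previous round's predictors and keeps the wiring that makes the fewest mistakes. It never decides whether a task has been learned. One inequality describes the effect of a round, and iterating it gives the theorem. The number of examples is only logarithmic in the number of wirings.
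\end{abstract}

\section{Introduction}

Must a learner know which skills it has mastered before it can build on them? Deng et al.~\cite{deng} study a stream of examples from $N$ tasks arranged in a hidden hierarchy of height $\ell$. Each task runs a circuit of at most $d$ simpler tasks, and part of the circuit's output selects a module that finishes the computation. There are at most $G$ such modules, each learnable from $M$ examples. Their main theorem \cite[Theorem 5.6]{deng} states that some modular architecture learns all of the tasks in
\begin{equation}\label{eq:target}
O\bigl(\ell\, G M\, 2^{O(d^2+d\log(N/d))}\bigr)
\end{equation}
steps. Their argument, the only one we know of, has two mechanisms. Circuits are found by a randomized decision tree, which propagates rewards and follows a temperature schedule. The order of the tasks is found by testing modules against level-dependent thresholds, freezing those that pass, and building only on frozen ones.

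In this work, we prove the theorem with neither mechanism. An inaccurate predictor does no harm by being available as a subroutine, because it only adds candidates to a comparison. We can therefore retrain everything in every round. We show that, whatever the old predictors were, each task satisfies
\[
\text{new error}\;\le\;O(\text{sum of the old errors of its gates})+\tfrac34\epsilon .
\]
Accuracy thus climbs the hierarchy one level per round, although the learner never identifies a level or a correct circuit. The proof uses no outside results.

The ingredients have earlier sources. Rivest and Sloan~\cite{rivest} learn a circuit from a teacher who presents one gate per lesson, while \cite{utgoff,lin} let the learner discover the order. Training all candidates in parallel and testing them on fresh examples is already part of architecture v1 of~\cite{deng}, which has no circuits or hidden contexts and relies on freezing. Retraining each task on the predictions for all tasks is a form of stacking~\cite{wolpert,godbole}. Closest to our use of it, Daniely~\cite{daniely} analyzes layer-by-layer refinement of predictions for a hierarchy of labels in residual networks. The induction on rounds is the familiar one from the Bellman--Ford algorithm. Our contribution is to show that these ideas suffice for the theorem of~\cite{deng}, including the examples that imperfect subroutines send to the wrong module.

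\subsection{Overview of the architecture}

As in~\cite{deng}, data are structured records called \emph{sketches}, and trainable modules live in the buckets of a hash table. A \emph{context function} selects the fields of a sketch that determine its bucket, and a \emph{routing module} decides how modules call one another. The theorem leaves the implementation of these two components open. Our routing module tries every wiring, and our context function keeps the round number, the task descriptor, the wiring and the context value that the wiring computes. As in the original proof, fields of sketches are read exactly and distinct contexts receive distinct buckets.

\section{Model review}

We state the model of \cite[Sections 4 and 5]{deng} in explicit notation. Fix $\epsilon,\delta\in(0,1/4]$, and let $\cU$ be a space of sketches that is closed under forming tuples.

\begin{definition}[Tasks and dependency DAG]
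The tasks are functions $t_1,\dots,t_N:\cU\to\cU$ with input distributions $\cD_1,\dots,\cD_N$. They are the nodes of a hidden DAG in which each task depends on at most $d$ others, $1\le d\le N$. A source has \emph{level} $0$. The level of any other task is one more than the largest level it depends on. The height $\ell\ge1$ is the largest level. We write $\err_i(f)=\Pr_{x\sim\cD_i}[f(x)\ne t_i(x)]$.
\end{definition}

\begin{definition}[Wiring]
A \emph{wiring} has $k\le d$ gates and two sets $J,Z\subseteq\{0,\dots,k\}$. Gate $a$ has a task index $j_a$ and a set of inputs $I_a\subseteq\{0,\dots,a-1\}$. To run the wiring on $x$ with a \emph{library} of functions $h=(h_1,\dots,h_N)$, put
\[
v_0=x,\qquad v_a=h_{j_a}(v_{I_a})\quad(a=1,\dots,k),
\]
where $v_I$ is the tuple $(v_a)_{a\in I}$. The result is the \emph{context} $v_J$ and the \emph{argument} $v_Z$.
\end{definition}

A wiring consists of $k$ indices and $k+2$ subsets. Since $N^d=d^d(N/d)^d$, the number $K$ of wirings satisfies
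\begin{equation}\label{eq:K}
N\le K\le(d+1)N^d\,2^{(d+1)(d+2)}=2^{O(d^2+d\log(N/d))}.
\end{equation}

\begin{definition}[Latent circuit and hidden context]
Task $i$ has a hidden wiring $w_i$ whose gates are tasks on which it depends. Run on $x\sim\cD_i$ with the true library $(t_1,\dots,t_N)$, it gives an argument $z(x)$ and a context $c(x)$, which is one of $g_i$ \emph{true contexts}. Each true context $c$ has an \emph{atomic module} $\phi_{i,c}$ in a known class $\cM$, and
\[
t_i(x)=\phi_{i,c(x)}(z(x)).
\]
We are given a bound $G\ge\sum_i g_i$.
\end{definition}

Each \emph{step} presents an independent example $(i,x,t_i(x))$, where $i$ has probability $\pi_i$ and $x\sim\cD_i$. The index $i$ is the ``vague'' task descriptor of~\cite{deng}. The context is not revealed. The next three assumptions come from Assumption 5.5, Appendix E and Section 4 of~\cite{deng}, respectively.

\begin{assumption}[No distribution shift]\label{as:shift}
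When $w_i$ is run on $x\sim\cD_i$ with the true library, the input to gate $a$ has distribution $\cD_{j_a}$.
\end{assumption}

\begin{assumption}[Balanced stream]\label{as:bal}
For each task $i$ and each of its true contexts $c$, a step presents task $i$ with $c(x)=c$ with probability at least $1/G$. In particular, $\pi_i\ge1/G$.
\end{assumption}

\begin{assumption}[Robust learner]\label{as:rob}
There are a constant $C\ge1$ and an algorithm $\cA$ with the following property. Let $P$ be a distribution on pairs $(z,y)$, write $\err_P(f)=\Pr_P[f(z)\ne y]$, and let $\nu\ge\epsilon/(2C)$. If some $\phi\in\cM$ has $\err_P(\phi)\le\nu$, then $\cA$, given only $M$ independent samples of $P$, returns $\psi$ with $\err_P(\psi)\le C\nu$ with probability at least $1-\delta$.
\end{assumption}

Taking $\nu=\max\{\err_P(\phi),\epsilon/(2C)\}$, we get, for any fixed $\phi\in\cM$ and with probability at least $1-\delta$,
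\begin{equation}\label{eq:rob}
\err_P(\psi)\le C\err_P(\phi)+\epsilon/2 .
\end{equation}

The target error at level $L$ is $\epsilon_L=(2dC)^L\epsilon$. In~\cite{deng}, $M$ bounds the sample sizes for the noise rates $\nu=\epsilon_L/(2C)$, $L\ge0$, and we read it as covering the rates between and above these too. The count \eqref{eq:target} has no separate term for test examples, so we also take $M=\Omega(\epsilon^{-1}\ln(1/\delta))$. This holds automatically for every nondegenerate class.\footnote{The argument is standard~\cite{blumer}. Suppose two members of $\cM$ agree at $u$ and differ at $v$. Give these points probabilities $1-\epsilon$ and $\epsilon$. To have error at most $\epsilon/2$, the learner must be right at $v$, but a sample that misses $v$ looks the same for both targets. Hence $(1-\epsilon)^M\le2\delta$, and $M\ge\ln(1/(2\delta))/(2\epsilon)$.}

\section{Hierarchical lifelong learning by retraining}

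Algorithm~\ref{alg} is the whole learner. A new predictor calls only predictors of the previous round, so there are no circular calls.

\begin{algorithm}[ht]
\caption{Retraining}\label{alg}
Let $n=\lceil200\,G\,(M+\epsilon^{-1}\ln(K/\delta))\rceil$, and start with a library $h$ of constant functions. In each round $r=0,1,\dots,\ell$, using fresh buckets:
\begin{enumerate}
\item \textbf{Train.} Read $n$ examples. For each example $(i,x,y)$ and each wiring $w$, run $w$ on $x$ with library $h$ to get a context $\hat c$ and an argument $\hat z$, and send $(\hat z,y)$ to bucket $(i,w,\hat c)$. If bucket $(i,w,c)$ receives at least $M$ pairs, let $\psi_{i,w,c}$ be the output of $\cA$ on the first $M$. Otherwise let it be a fixed constant function. This defines the candidates
\[
H_{i,w}(x)=\psi_{i,w,\hat c(x)}(\hat z(x)).
\]
\item \textbf{Select.} Read $n$ more examples. For each $i$, let $h'_i$ be a candidate $H_{i,w}$ with the fewest mistakes on the examples of task $i$. The next library is $h'$.
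\end{enumerate}
\end{algorithm}

\begin{theorem}[Learning the DAG]\label{thm:main}
With probability at least $1-3(\ell+1)G\delta$, Algorithm~\ref{alg} learns all tasks, each task of level $L$ to error at most $\epsilon_L$. It takes
\[
O(\ell GM\ln K)=O\bigl(\ell GM\,(d^2+d\log(N/d))\bigr)
\]
steps. Even if every trial of a wiring on an example is counted as a separate step, the total is within~\eqref{eq:target}.
\end{theorem}

We prove one fact about each half of a round.

\subsection{Routing by counting mistakes}

The selection half needs only the following standard Chernoff-type estimate.

\begin{claim}\label{cl:select}
Consider $m$ events with probabilities $p_1,\dots,p_m$, and select one that occurs least often in $n$ independent trials. With probability at least $1-\delta$, the selected event has probability at most $1.1\min_jp_j+11\ln(m/\delta)/n$.
\end{claim}

\begin{proof}
Say $p_1$ is smallest, and let $X_j$ count the occurrences of event $j$. For $a,b\in\{0,1\}$ we have $1.1^{a-b}\le1+a/10-b/11$. Hence
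\[
\Pr[X_j\le X_1]\le\mathbb{E}\bigl[1.1^{X_1-X_j}\bigr]\le(1+p_1/10-p_j/11)^n\le e^{-n(p_j-1.1p_1)/11}.
\]
This is at most $\delta/m$ for each $j$ that violates the stated bound. Sum over these $j$.
\end{proof}

\subsection{Learning a node from an arbitrary library}

For the training half, we need only look at the true wiring.

\begin{lemma}\label{lem:node}
Fix any library $h$ and any task $i$, and let $\eta=\sum_a\err_{j_a}(h_{j_a})$, summed over the gates of $w_i$. With probability at least $1-2g_i\delta$, training gives
\[
\err_i(H_{i,w_i})\le1.1\,C\eta+0.6\,\epsilon .
\]
\end{lemma}

\begin{proof}
Run $w_i$ on $x\sim\cD_i$ with the true library. Call $x$ \emph{good} if at every gate $a$ the function $h_{j_a}$ agrees with $t_{j_a}$ on the input to that gate, and \emph{bad} otherwise. By Assumption~\ref{as:shift}, $\Pr[\text{bad}]\le\eta$. On a good input, the run with library $h$ coincides with the true run gate by gate, so
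\begin{equation}\label{eq:good}
\hat c(x)=c(x)\qquad\text{and}\qquad t_i(x)=\phi_{i,\hat c(x)}(\hat z(x)).
\end{equation}
Let $S$ be the set of true contexts $c$ with $\Pr[\text{good}\mid c(x)=c]\ge1/11$.

\emph{Inputs routed into $S$.} Fix $c\in S$. By Assumption~\ref{as:bal} and \eqref{eq:good}, each step sends a pair to bucket $(i,w_i,c)$ with probability at least $1/(11G)$. So the number $X$ of pairs it receives satisfies
\[
\Pr[X<M]\le\mathbb{E}\bigl[2^{M-X}\bigr]\le e^{M-n/(22G)}\le\delta .
\]
Given which steps reach the bucket, its pairs are independent samples from the law $P_c$ of $(\hat z(x),t_i(x))$ conditioned on $\hat c(x)=c$. By \eqref{eq:good}, $\err_{P_c}(\phi_{i,c})\le\Pr[\text{bad}\mid\hat c=c]$. In other words, wrong arguments and wrong routing both appear to the bucket as label noise. Multiplying \eqref{eq:rob} by $\Pr[\hat c=c]$, we get, with probability at least $1-2\delta$,
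\begin{equation}\label{eq:in}
\Pr[H_{i,w_i}(x)\ne t_i(x),\ \hat c=c]\le C\Pr[\text{bad},\ \hat c=c]+\tfrac{\epsilon}{2}\Pr[\hat c=c].
\end{equation}

\emph{Inputs routed elsewhere.} We count all of these as errors. In a true context outside $S$, the good inputs have at most a tenth of the mass of the bad ones. Good inputs keep their true context, so
\begin{equation}\label{eq:out}
\Pr[\hat c\notin S]=\Pr[\text{bad},\ \hat c\notin S]+\Pr[\text{good},\ c(x)\notin S]\le\Pr[\text{bad},\ \hat c\notin S]+\eta/10 .
\end{equation}

Sum \eqref{eq:in} over the at most $g_i$ contexts in $S$ and add \eqref{eq:out}. Since $C\ge1$, the error is at most $C\eta+\eta/10+\epsilon/2\le1.1\,C\eta+0.6\,\epsilon$.
\end{proof}

\subsection{Learning the whole DAG}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a round and a task $i$, and condition on the earlier rounds. Once the candidates are trained, apply Claim~\ref{cl:select} to the $K$ events ``the example belongs to task $i$ and $H_{i,w}$ is wrong on it.'' Their probabilities are $\pi_i\err_i(H_{i,w})$. Divide by $\pi_i\ge1/G$ and use Lemma~\ref{lem:node}. With probability at least $1-3g_i\delta$,
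\begin{equation}\label{eq:round}
\err_i(h'_i)\le1.1\,(1.1\,C\eta+0.6\,\epsilon)+\frac{11G\ln(K/\delta)}{n}
\le\frac54\,C\sum_a\err_{j_a}(h_{j_a})+\frac34\,\epsilon .
\end{equation}
By a union bound, \eqref{eq:round} holds for all tasks and rounds with probability at least $1-3(\ell+1)G\delta$. Assume that it does.

We show by induction on $r$ that after round $r$, every task of level $L\le r$ has error at most $\epsilon_L$. If $L=0$, the sum in \eqref{eq:round} is empty and the error is at most $\epsilon$. If $1\le L\le r$, the gates have level at most $L-1\le r-1$, so each had error at most $\epsilon_{L-1}$ after the previous round. Since $\epsilon\le Cd\epsilon_{L-1}$, the new error is at most
\[
\tfrac54\,Cd\epsilon_{L-1}+\tfrac34\,\epsilon\le2Cd\epsilon_{L-1}=\epsilon_L .
\]
Round $\ell$ covers all tasks.

The algorithm reads $2(\ell+1)n=O(\ell GM\ln K)$ examples and tries $K$ wirings on each. Both counts now follow from~\eqref{eq:K}.
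\end{proof}

\begin{remark}[Unknown degree]
The model of~\cite{deng} allows $d$ to be unknown. In that case, run the algorithm with guesses $d'=1,2,\dots$ in turn, and predict with the last completed run. The error analysis uses $d$ only to bound the number of gates of $w_i$, so every run with $d'\ge d$ has the same error guarantee. The first $d$ runs cost at most $d$ times the last of them, and \eqref{eq:target} absorbs this factor.
\end{remark}

\begin{remark}[Table size]
A round trains at most $Kn/M$ buckets. Since $\ell+1\le N\le K$, the algorithm makes $G\,2^{O(d^2+d\log(N/d))}$ calls to $\cA$ in all. The resulting modules fit in a table of the size assumed in \cite[Section 5.1]{deng}.
\end{remark}

\section{Discussion and Future Work}

The theorem of~\cite{deng} follows from inequality~\eqref{eq:round}. That inequality holds for every library, which is why no module has to be certified or frozen. The theorem asserts that a suitable architecture exists, and we make no claim about the particular decision-tree router of~\cite{deng}. The balance assumption enters their proof but not their statement, so Appendix~\ref{app} shows how to dispense with it.

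Retraining has a cost: a low-level task may end with a predictor whose calls are nested $\ell$ deep. Also, although the number of examples is logarithmic in $K$, the computation still visits all $K$ wirings. It would be interesting to know which conditions on the tasks allow a faster search.

\begin{thebibliography}{9}

\bibitem{deng} Z.~Deng, Z.~Fryer, B.~Juba, R.~Panigrahy and X.~Wang. Provable hierarchical lifelong learning with a sketch-based modular architecture. arXiv:2112.10919, 2021.

\bibitem{rivest} R.~L.~Rivest and R.~Sloan. Learning complicated concepts reliably and usefully. In \emph{AAAI}, pages 635--640, 1988.

\bibitem{utgoff} P.~E.~Utgoff and D.~J.~Stracuzzi. Many-layered learning. \emph{Neural Computation}, 14(10), 2002.

\bibitem{lin} D.~Lin, E.~Dechter, K.~Ellis, J.~B.~Tenenbaum and S.~H.~Muggleton. Bias reformulation for one-shot function induction. In \emph{ECAI}, pages 525--530, 2014.

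\bibitem{wolpert} D.~H.~Wolpert. Stacked generalization. \emph{Neural Networks}, 5(2):241--259, 1992.

\bibitem{godbole} S.~Godbole and S.~Sarawagi. Discriminative methods for multi-labeled classification. In \emph{PAKDD}, 2004.

\bibitem{daniely} A.~Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{ehkv} A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3):247--261, 1989.

\end{thebibliography}

\appendix

\section{Contexts of arbitrary frequency}\label{app}

This extension goes beyond the case proved in~\cite{deng} and is not used above. Suppose that the tasks are uniform, $\pi_i=1/N$, but the contexts have arbitrary frequencies. A rare bucket may never collect $M$ pairs, so we pad its sample with copies of one pair. Diluting a distribution with a single heavy point is a device from sample-complexity lower bounds~\cite{ehkv}.

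Put $B=31NG$, $s=\lceil11\ln(1/\delta)\rceil$ and $n'=\lceil11B(M+\epsilon^{-1}\ln(s/\delta))\rceil=O(NGM)$. The training half of a round now reads three batches of $n'$ examples and routes them as before. Each bucket proceeds as follows.
\begin{enumerate}
\item It keeps its first $s$ pairs from the first batch (or all of them, if there are fewer) as \emph{fillers}. If it has none, it returns a constant function.
\item It takes $M$ disjoint blocks of $B$ steps from the second batch. For each filler $u$, it runs $\cA$ on a list with one entry per block: the first pair it received in that block, or $u$ if it received none.
\item It keeps the output that makes the fewest mistakes on its pairs from the third batch.
\end{enumerate}

\begin{theorem}
With this change, and without Assumption~\ref{as:bal}, the error bounds of Theorem~\ref{thm:main} hold with probability at least $1-5(\ell+1)G\delta$. The step counts grow by a factor $O(N)$ and remain within~\eqref{eq:target}.
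\end{theorem}

\begin{proof}
We still have $\pi_i\ge1/G$, and $N\le K$. So it suffices to prove the bound of Lemma~\ref{lem:node} with probability at least $1-4g_i\delta$. In the notation of its proof, fix a true context $c$, and put $p=\Pr[\hat c=c]$ and $b=\Pr[\text{bad},\ \hat c=c]$. We show that with probability at least $1-4\delta$,
\begin{equation}\label{eq:rare}
\Pr[H_{i,w_i}(x)\ne t_i(x),\ \hat c=c]\le1.1\Bigl(Cb+\frac\epsilon2\Bigl(p+\frac NB\Bigr)\Bigr)+\frac{\epsilon N}{B}.
\end{equation}
The left side is at most $p$, so we may assume $b<10p/11$ and $p/N>\epsilon/B$.

In an unending stream, the first $s$ arrivals at the bucket would all be bad with probability at most $(10/11)^s\le\delta$. The first batch has no good arrival with probability at most $e^{-n'\epsilon/(11B)}\le\delta$. Outside these two events, some filler $u$ comes from a good input, and so $\phi_{i,c}$ is correct on it. Fix such a $u$.

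The list for $u$ consists of $M$ independent samples from the mixture that draws from $P_c$ with probability $q$ and otherwise returns $u$, where
\[
q=1-(1-p/N)^B\ge\frac{Bp/N}{1+Bp/N}.
\]
On this mixture, $\phi_{i,c}$ has error at most $qb/p$, and any $\psi$ has error at least $q\err_{P_c}(\psi)$. By \eqref{eq:rob}, with probability at least $1-\delta$ the output $\psi$ for $u$ satisfies
\[
p\err_{P_c}(\psi)\le Cb+\frac{\epsilon p}{2q}\le Cb+\frac\epsilon2\Bigl(p+\frac NB\Bigr).
\]
Apply Claim~\ref{cl:select} to the third batch and the at most $s$ events ``the example reaches the bucket and this output is wrong on it.'' The additive term is at most $11\ln(s/\delta)/n'\le\epsilon/B$. Multiplying by $N$ gives \eqref{eq:rare}.

Finally, sum \eqref{eq:rare} over the at most $G$ true contexts. Every input routed to any other value is bad, so
\[
\err_i(H_{i,w_i})\le1.1\,C\eta+0.55\,\epsilon+1.55\,\epsilon NG/B=1.1\,C\eta+0.6\,\epsilon .\qedhere
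\]
\end{proof}

\end{document}
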